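# Root-to-Leaf Dirac Operators Hear the Barcode of the Sampling Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Root-to-leaf normalization confines the Dirac spectrum of every simplicial complex to $[-1,1]$, and has been proposed as a way to transfer spectral filters between complexes. We ask what its lowest nonzero frequencies measure, and find that they are governed by the persistent homology of the size of the maximal simplices. Our main theorem concerns the clique complex of a random geometric graph on a closed manifold. In every rank, the rescaled logarithms of the positive eigenvalues converge almost surely, uniformly in their index, to the bar lengths of the sampling density. The density need only be continuous and positive. The effect survives truncation to polylogarithmic dimension, and the spectra of the skeleta determine both endpoints of every finite bar. We also determine the positive eigenvalues of oversampled complexes up to constant factors, and the sharp asymptotics of the smallest possible rank-zero gap on $n$ vertices. As a consequence, isolating harmonic signals can require filters of superpolynomial degree after normalization, although polynomial degree suffices before it.

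## 1 Introduction

Spectral networks on simplicial complexes apply a learned function to a Hodge Laplacian or a Dirac operator. Reusing that function on another complex presupposes that frequencies have a comparable meaning on both. For this reason, *Dirac Convolutional Networks* (DCNs) (Anonymous, 2026) adopt the *root-to-leaf* (R2L) normalization of Viganò et al. (2026), whose spectral bound does not depend on rank or dimension. The evidence for comparability comes from the top of the spectrum. On book complexes the balanced mode always has frequency $1$, and Viganò et al. prove Cheeger inequalities near $1$ while leaving the lower end untreated.

At the lower end, a particular feature of the construction matters. R2L weights count paths in the Hasse diagram, and a maximal simplex with $m$ vertices carries $m!$ of them. Small relative changes in simplex size therefore produce enormous changes in weight. We show that the operator then behaves like a Witten deformation at low temperature, with simplex size as the potential. On a point cloud, simplex size estimates the sampling density.

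We prove the following:

- Under vertex oversampling, every positive R2L eigenvalue has the order of a ratio of factorials, read from a barcode (Theorem 3.2).
- The smallest rank-zero gap on $n$ vertices is asymptotic to $1/\lfloor n/2\rfloor!$ for even $n$, and to half of this for odd $n$ (Theorem 3.3).
- On random point clouds, the logarithmic spectrum converges in every rank to the bar lengths of the density (Theorem 4.1).
- Normalization can raise the filter degree needed to isolate harmonic signals from polynomial to superpolynomial (Corollary 5.1).

## 2 Background

**Root-to-leaf normalization.** Let $\mathcal X$ be a finite simplicial complex with boundary matrices $\mathbf B_k$. Its maximal simplices are called *leaves*. The weight $h_\sigma$ is the number $|L_\sigma|$ of increasing paths from $\sigma$ to a leaf, divided by the number of decreasing paths from $\sigma$ to a vertex. Thus

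$$
h_\sigma=\frac1{|\sigma|!}\sum_{\text{leaves }F\supseteq\sigma}(|F|-|\sigma|)!,\qquad 
\widetilde{\mathbf B}_k=\mathbf W_{k-1}^{-1/2}\mathbf B_k\mathbf W_k^{1/2},\tag{1}
$$

where $\mathbf W_k=\operatorname{diag}(h_\sigma)_{\dim\sigma=k}$.

**Dirac operator.** The operator $\widetilde{\mathbf D}_{[k+1]}$ couples ranks $k$ and $k+1$ through the off-diagonal blocks $\widetilde{\mathbf B}_{k+1}$ and $\widetilde{\mathbf B}_{k+1}^\top$. We list the positive eigenvalues of $\widetilde{\mathbf L}_{k,u}=\widetilde{\mathbf B}_{k+1}\widetilde{\mathbf B}_{k+1}^\top$ as

$$
0<\mu_{k,1}\le\mu_{k,2}\le\dots\le1 .
$$

The nonzero eigenvalues of $\widetilde{\mathbf D}_{[k+1]}$ are $\pm\sqrt{\mu_{k,j}}$. Those of the Hodge Laplacian $\widetilde{\mathbf L}_k$ are the $\mu_{k,j}$ together with the $\mu_{k-1,j}$.

**Barcodes.** A *level function* on $\mathcal X$ is a map $\xi:\mathcal X\to\mathbb R$ with $\xi(\sigma)\ge\xi(\tau)$ whenever $\sigma\subset\tau$. As $t$ decreases, the real homology of $\{\xi\ge t\}$ decomposes into bars. A *finite bar* $(b,a)$ is born at $b$ and dies at $a<b$.

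The superlevel sets of a continuous function $u$ on a finite polyhedron likewise have a barcode, with finitely many bars longer than any positive threshold. Let $\ell_{k,1}(u)\ge\ell_{k,2}(u)\ge\cdots$ be the lengths of its finite bars in degree $k$, padded with zeros. The stability theorem (Cohen-Steiner et al., 2007; Chazal et al., 2016) gives

$$
|\ell_{k,j}(u)-\ell_{k,j}(u')|\le2\|u-u'\|_\infty .\tag{2}
$$

## 3 Low Frequencies and Leaf Sizes

We begin with two deterministic results. Their proofs are in Appendices A and B.

### 3.1 Oversampling a complex

**Definition 3.1** (Oversampling and leaf barcode). *Give each vertex $v$ of $\mathcal X$ a positive integer $w_v$. The complex $\mathcal X[Nw]$ has $Nw_v$ copies of $v$, and a set of copies is a simplex when its projection to $\mathcal X$ is a simplex. The leaf barcode of $(\mathcal X,w)$ is the barcode of the level function*

$$
m_w(\sigma)=\max_{\text{leaves }F\supseteq\sigma}\ \sum_{v\in F}w_v .
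$$

**Theorem 3.2** (Factorial law). *Fix $\mathcal X,w,k$. List the ratios $(Na)!/(Nb)!$, over the finite degree-$k$ bars $(b,a)$ of the leaf barcode, as $q_1\le q_2\le\cdots$, and pad the list with ones. There is a constant $C$ such that, for all $N\ge2k+4$, all positive eigenvalues satisfy*

$$
C^{-1}q_j\le\mu_{k,j}(\mathcal X[Nw])\le Cq_j .
$$

**Books and ears.** All leaves of a book complex contain its spine. Every nonempty superlevel complex is therefore a cone, and oversampling produces no small positive eigenvalue for any $w$.

Now take a $(k+1)$-simplex and attach a cone with a new apex to each of its $k$-faces. For $k=1$ this is a triangle cut into four. If $w\equiv1$, there is no finite bar and $\mu_{k,1}$ stays bounded below. If we double the multiplicity of the apices, the cones form a homotopy $k$-sphere at level $k+3$, which is filled at level $k+2$. Hence $\mu_{k,1}$ has order

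$$
\frac{((k+2)N)!}{((k+3)N)!}=e^{-(1+o(1))N\log N}.
$$

The two families oversample the same contractible complex.

### 3.2 The smallest possible gap

On graphs, $\widetilde{\mathbf L}_0$ is half the usual normalized Laplacian. Its smallest gap over connected graphs on $n$ vertices is therefore $(1+o(1))27/n^3$ (Aksoy et al., 2018). For complexes the answer is factorial.

**Theorem 3.3** (Extremal gap). *Over connected simplicial complexes on $n$ vertices,*

$$
\min_{\mathcal X}\mu_{0,1}(\mathcal X)=\frac{1+O(1/n)}{\lfloor n/2\rfloor!}\cdot\begin{cases}1&n\text{ even},\\ 1/2&n\text{ odd}.\end{cases}
$$

The effect appears at small sizes. Two simplices with 20 vertices each, joined by an edge, have $\mu_{0,1}<5\cdot10^{-19}$.

## 4 Asymptotics on Point Clouds

Let $M$ be a smooth closed connected submanifold of Euclidean space, of dimension $d\ge1$. Let $P_n$ consist of the first $n$ points of an i.i.d. sequence with continuous density $p>0$ on $M$. Choose radii $r=r_n\to0$ such that

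$$
N:=n\,v_d\,(r/2)^d\quad\text{satisfies}\quad N/\log n\to\infty,
$$

where $v_d$ is the volume of the unit $d$-ball. A *clique* is a subset of $P_n$ of Euclidean diameter at most $r$. Let $\mathcal X_n$ be the complex of cliques with at most $K=K_n$ vertices. The choice $K=\infty$ gives the full clique complex.

We consider two regimes, each with a scale $\beta$ and a function $\psi$:

| Regime | Truncation | $\beta$ | $\psi(t)$ |
|---|---|---|---|
| (a) | $K/N\to\alpha\in(0,\infty]$ | $N\log N$ | $\min(t,\alpha)$ |
| (b) | $K/N\to0$ and $K/\log n\to\infty$ | $K$ | $\log t$ |

**Theorem 4.1** (Barcode law). *Fix $k\ge0$. In either regime, almost surely,*

$$
\max_j\left|\frac1\beta\log\frac1{\mu_{k,j}(\mathcal X_n)}-\ell_{k,j}(\psi\circ p)\right|\longrightarrow0 .
$$

*The maximum runs over all positive eigenvalues, whose number tends to infinity. In particular, the full clique complex satisfies*

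$$
\mu_{k,j}=\exp\!\big(-(\ell_{k,j}(p)+o(1))\,N\log N\big).
$$

The operator is built from the unweighted neighborhood graph alone. Nevertheless, a secondary mode of $p$ creates an exponentially small eigenvalue in rank zero, and a ridge around a crater creates one in rank one. In regime (b), the truncation dimension plays the role of inverse temperature.

**Idea of the proof.** On a fixed filtered complex, the persistence normal form converts bars into singular values. Its condition number is not controlled when the complex grows, so we cannot apply it to $\mathcal X_n$. Instead, we compare $\mathcal X_n$ with a fixed triangulation of $M$, using chain maps and homotopies with polynomially bounded coefficients.

These maps must also never move a simplex to one of much smaller weight. Locality alone does not ensure this, because the largest clique containing a simplex depends on its shape as well as its position. We keep the homotopies close to convex hulls and use a trimming estimate for near-cliques. The details are in Appendix C.

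**Corollary 4.2** (What the spectrum determines). *Almost surely, the following hold.*

1. *Let $u=\psi\circ p$, and let $t>0$ not be a bar length of $u$. For large $n$, the number of eigenvalues of $\widetilde{\mathbf L}_k$ below $e^{-t\beta}$ is*
$$
\dim H_k(M)+\#\{j:\ell_{k,j}(u)>t\}+\#\{j:\ell_{k-1,j}(u)>t\},
$$
*where the last term is zero for $k=0$.*
2. *The limits in regime (a), for rational $\alpha>0$, determine the birth and death of every finite bar of $p$.*

## 5 Consequences for Dirac Convolutions

Say that a polynomial $H$ *isolates the kernel* of an operator with spectrum in $[-1,1]$ if $|H|\le1$ on $[-1,1]$, $H(0)=1$, and $|H|\le1/2$ at every nonzero eigenvalue.

**Corollary 5.1** (Filter degree). *Suppose $\ell:=\ell_{k,1}(\psi\circ p)>0$. Almost surely, every polynomial that isolates the kernel of $\widetilde{\mathbf D}_{[k+1]}(\mathcal X_n)$ has degree at least*

$$
e^{(\ell/2-o(1))\beta},
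$$

*which exceeds every power of $n$. For the unnormalized operator divided by its norm, degree $n^{O(1)}$ suffices.*

Thus the common interval $[-1,1]$ does not provide a common resolution near zero. On the full clique complex, the hypothesis holds for $k=0$ as soon as $p$ has two strict local maxima.

**Removing the factorials.** Give each path ending at a leaf $F$ the mass $1/|F|!$, so that

$$
h'_\sigma=\frac1{|\sigma|!}\sum_{\text{leaves }F\supseteq\sigma}\frac{(|F|-|\sigma|)!}{|F|!}.
$$

Up to a scalar in each rank, this is a choice of facet weights in the framework of Horak & Jost (2013). It gives the R2L operator on every pure complex. The cofaces of $\sigma$ have total weight at most $h'_\sigma/(|\sigma|+1)$, so Cauchy–Schwarz still bounds the Dirac operator by $1$. On $\mathcal X[Nw]$, the weight $h'_\sigma$ has order $N^{-|\sigma|}$. The proof of Theorem 3.2, with $\Phi\equiv1$, then bounds the gap in each fixed rank away from zero.

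## 6 Related Work

**Normalized operators.** Viganò et al. (2026) introduce R2L normalization and study its upper spectrum. Anonymous (2026) and Liao et al. (2026) use it in simplicial networks and analyze their dynamics at large depth. We know of no earlier estimates of its positive lower spectrum when leaf sizes vary. Filtering a complex by facet dimension is classical in nonpure shellability (Björner & Wachs, 1996).

**Barcodes and small eigenvalues.** The closest analogue of Theorem 4.1 is the Arrhenius law of Le Peutrec et al. (2020). For a prescribed potential with finitely many critical values, they identify the exponential rates of the small Witten eigenvalues with bar lengths. Forman (1998) develops Witten deformation on a fixed cell complex, and Usher & Zhang (2016) interpret barcodes through non-Archimedean singular values. Zhu (2026) uses birth and merging levels to estimate gaps of link walks on weighted pure complexes. Lemma A.2 is an elementary instance of this known principle. What is new here is that R2L normalization generates the potential itself, and that the law holds on growing random complexes.

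**Laplacians on point clouds.** Lerch et al. (2025), Lê (2026) and Lee & Maggs (2026) design weights to approximate smooth Hodge theory. Theorem 4.1 describes a different limit. When $\psi\circ p$ has a finite bar, the corresponding positive eigenvalue vanishes under every polynomial rescaling.

**Tools.** Lemma A.1 follows the homotopy comparison of spectra near zero by Gromov & Shubin (1991). Appendix C.2 is a quantitative chain-level version of manifold reconstruction from Rips complexes (Latschev, 2001), built on the classical subdivision operator (Hatcher, 2002). Bounding geometric cliques by the isodiametric inequality is standard (Penrose, 2003).

## 7 Conclusion

When leaves are large and unequal, the lowest R2L frequencies measure the persistence of leaf size. On clique complexes of point clouds, they recover the finite barcode of the sampling density.

**Limitations and future work.** Theorem 4.1 requires dimension growing faster than $\log n$. It does not apply to the complexes of dimension at most two used in the DCN experiments. We obtain exponential rates on point clouds, but no prefactors. For uniform $p$ all these rates vanish, and the finer effect of sampling fluctuations remains open.

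## A Further Details on Weighted Complexes

Fix $k$. Given positive weights $\omega$, put $\|c\|^2=\sum_\sigma c_\sigma^2/\omega_\sigma$ on real chains. In orthonormal bases, a linear map $A$ between weighted chain spaces has entries

$$
A_{\tau\sigma}\sqrt{\omega_\sigma/\omega'_\tau}.\tag{3}
$$

Let $s_1\ge s_2\ge\cdots$ be the singular values of the pseudoinverse $\partial^+$ of $\partial:C_{k+1}\to C_k$, padded with zeros. Put $\hat s_j=\max(1,s_j)$. For $\omega=h$, formula (3) turns $\partial$ into $\widetilde{\mathbf B}_{k+1}$. Hence $\hat s_j=\mu_{k,j}^{-1/2}$ whenever $\mu_{k,j}$ is defined.

**Lemma A.1.** *Let $f:C\to C'$ and $g:C'\to C$ be chain maps in degrees at most $k+1$. Suppose $J:C_k\to C_{k+1}$ satisfies $z-gfz=\partial Jz$ for all boundaries $z$. Then*

$$
\hat s_j(C)\le\big(1+\|f\|\|g\|+\|J\|\big)\,\hat s_j(C').
$$

*Proof.* If $z$ is a boundary, so is $fz$, and $z=\partial(g\,\partial'^+f+J)z$. Thus

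$$
\partial^+=\Pi_1(g\,\partial'^+f+J)\Pi_2,
$$

where $\Pi_1$ and $\Pi_2$ project orthogonally onto $(\ker\partial)^\perp$ and $\operatorname{im}\partial$. It follows that $s_j(C)\le\|f\|\|g\|s_j(C')+\|J\|$. ∎

**Lemma A.2.** *Let $\xi$ be a level function on a finite complex $\mathcal Y$, and let $\omega=\Phi\circ\xi$ with $\Phi$ positive and nondecreasing. List the ratios $\Phi(b)/\Phi(a)$ over finite degree-$k$ bars in decreasing order, padded with ones. Then $\hat s_j^2$ equals the $j$-th entry up to a factor depending only on $(\mathcal Y,\xi)$.*

*Proof.* Order simplices by decreasing level, with faces first in case of ties. The persistence normal form (Barannikov, 1994) gives a degree-preserving invertible upper triangular matrix $V$ such that $E=V^{-1}\partial V$ is a partial permutation matrix. Its pairs $E\tau=\sigma$ with $\xi(\sigma)>\xi(\tau)$ correspond exactly to the finite bars $(\xi(\sigma),\xi(\tau))$.

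Both $V$ and $V^{-1}$ send each simplex to a combination of simplices of at least its weight. By (3), their weighted norms are at most their unweighted Frobenius norms, independently of $\Phi$. The ordered nonzero singular values of $\partial$ and $E$ therefore agree up to a fixed factor. Those of $E$ are $\sqrt{\omega_\tau/\omega_\sigma}$. ∎

**Prisms.** Order the vertices of a complex. For a vertex map $\phi$, define

$$
Q_\phi[v_0,\dots,v_i]=-\sum_{l=0}^i(-1)^l[v_0,\dots,v_l,\phi v_l,\dots,\phi v_i],\tag{4}
$$

where symbols with a repeated vertex are zero. In any complex containing all the sets $\sigma\cup\phi(\sigma)$, we have $\partial Q_\phi+Q_\phi\partial=1-\phi$.

## B Proofs of Section 3

*Proof of Theorem 3.2.* Constants here depend only on $\mathcal X,w,k$. Let $\pi:\mathcal X[Nw]\to\mathcal X$ be the projection. Weight $\mathcal X$ by $\omega=\Phi\circ m_w$, where $\Phi(t)=(Nt)!$. The leaves of $\mathcal X[Nw]$ are the preimages of the leaves of $\mathcal X$. So (1) gives

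$$
h_\sigma\asymp N^{-|\sigma|}\,\omega_{\pi(\sigma)}\qquad(|\sigma|\le k+2).\tag{5}
$$

Choose a random section $\iota$ of $\pi$ by picking one copy of each vertex, uniformly and independently. On chains, set

$$
f=\pi,\qquad g=\mathbb E\,\iota,\qquad J=\mathbb E\,Q_{\iota\pi}.
$$

Then $fg=1$ and $1-gf=\partial J+J\partial$.

We bound these maps using the Schur test: the squared norm of a matrix is at most the product of its largest absolute column and row sums. All three unweighted matrices have column sums $O(1)$.

On simplices with $s$ vertices, $f$ has row sums $O(N^s)$ and $g$ has row sums $O(N^{-s})$. By (5), the weight ratios in (3) have order $N^{-s}$ and $N^s$, respectively. Thus $\|f\|,\|g\|=O(1)$.

For $J$, fix an output simplex $\tau$ with $k+2$ vertices. There are $O(1)$ ways to order it and choose the index $l$ in (4). Each choice fixes $v_0,\dots,v_l$ and the projections of $v_{l+1},\dots,v_k$, leaving $O(N^{k-l})$ inputs. It also requires $\iota$ to take $k-l+1$ distinct prescribed values, which has probability $O(N^{-(k-l+1)})$. The row sums are therefore $O(1/N)$. Input and output have the same projection, so their weight ratio has order $N$. Thus $\|J\|=O(1)$.

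Apply Lemma A.1 in both directions, and then Lemma A.2. ∎

*Proof of Theorem 3.3.* The operator $\widetilde{\mathbf L}_0$ corresponds to the energy and norm

$$
\mathcal E(\varphi)=\sum_{\text{edges }uv}h_{uv}(\varphi_u-\varphi_v)^2,\qquad \|\varphi\|_h^2=\sum_vh_v\varphi_v^2 .
$$

For a nonempty proper vertex set $S$, formula (1) gives the following sums over leaves:

$$
\operatorname{vol}S:=\|1_S\|_h^2=\sum_F|F\cap S|\,(|F|-1)!,
$$

$$
\operatorname{cut}S:=\mathcal E(1_S)=\tfrac12\sum_F|F\cap S|\,|F\setminus S|\,(|F|-2)!\ \ge\ \tfrac12 .
$$

The leaves inside $S$ form an antichain. The LYM inequality gives $\sum_{F\subseteq S}|F|!\,(|S|-|F|)!\le|S|!$, so they contribute at most $|S|!$ to the volume. Every other leaf contributes at most $2n$ times as much to the volume as to the cut. Therefore

$$
\operatorname{vol}S/\operatorname{cut}S\le2\,|S|!+2n .\tag{6}
$$

**Lower bound.** Put $m=\lfloor n/2\rfloor$ and let $\varphi$ be an eigenfunction for $\mu=\mu_{0,1}$. It takes both signs, and we may assume it is positive on at most $m$ vertices. Testing the eigenvalue equation against $\varphi_+$ gives $\mathcal E(\varphi_+)\le\mu\|\varphi_+\|_h^2$.

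Write $\varphi_+=\sum_{i\le m}a_i1_{S_i}$ with $a_i\ge0$ and nested sets of sizes $|S_i|=i$. Nestedness makes all cross terms in the energy nonnegative, so $\mathcal E(\varphi_+)\ge\sum a_i^2\operatorname{cut}S_i$. Also $\|\varphi_+\|_h\le\sum a_i\sqrt{\operatorname{vol}S_i}$. By Cauchy–Schwarz and (6),

$$
\frac1\mu\le\sum_{i\le m}\frac{\operatorname{vol}S_i}{\operatorname{cut}S_i}\le(2+O(1/n))\,m!.
$$

This is the required bound for odd $n$.

For even $n$, write $\varphi=c+\sum_{i<n}a_i1_{S_i}$ in the same way. Repeat the argument with the seminorm $\min_c\|\cdot-c\|_h$. Its square on $1_S$ is

$$
\frac{\operatorname{vol}S\,\operatorname{vol}S^c}{\operatorname{vol}S+\operatorname{vol}S^c}\le\min\Big\{\operatorname{vol}S,\ \operatorname{vol}S^c,\ \frac{\operatorname{vol}S+\operatorname{vol}S^c}4\Big\}.
$$

By (6), the term $i=m$ contributes at most $m!+n$. The other terms together contribute $O((m-1)!)$. Hence $1/\mu\le(1+O(1/n))\,m!$.

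**Upper bound.** Take two disjoint simplices with $m$ vertices each. Join them by an edge if $n$ is even, and by a two-edge path if $n$ is odd. Use the test function equal to $1$ and $-1$ on the two simplices, and to $0$ on the middle vertex if there is one. It has weighted mean zero and squared norm $2(m!+1)$. Its energy is $2$ in the even case and $1$ in the odd case. ∎

## C Proofs of Sections 4 and 5

Write $B(x,t)$ for the closed Euclidean ball and $\pi_x$ for orthogonal projection onto the affine tangent plane at $x$. Since $M$ is smooth and compact, there are $\rho_0,C>0$ such that, for $x\in M$ and $t\le\rho_0$:

- $M\cap B(x,t)$ is contractible.
- On this set $\pi_x$ is injective, with $(1+Ct)$-Lipschitz inverse, and its image contains the tangent ball of radius $(1-Ct)t$.
- The convex hull of any subset of $M$ of diameter at most $t$ lies within $Ct^2$ of $M$.

Let $\mathcal R(t)$ be the complex of subsets of $P_n$ of diameter at most $t$. For large $n$, the complexes $\mathcal X_n$ and $\mathcal R(r)$ have the same $(k+1)$-skeleton. The weights $h$ are always computed in $\mathcal X_n$. All error terms below are uniform in the points and simplices concerned.

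### C.1 Cliques and weights

**Lemma C.1.** *There are constants $c,C>0$ such that almost surely the following hold for large $n$ and all $x\in P_n$.*

1. *Every point of $M$ is within $\delta=o(r)$ of $P_n$.*
2. *For $t\in\{\frac14,\frac12,1\}$, we have $|P_n\cap B(x,tr)|=(2t)^dN(p(x)+o(1))$.*
3. *Every maximal clique $F\ni x$ satisfies $cN\le|F|\le N(p(x)+o(1))$.*
4. *Fix a rational $\gamma\in(0,1)$ and take $n$ large in terms of $\gamma$. If $U\subseteq P_n$ has diameter at most $(1+\gamma)r$, then all but $C\gamma N$ of its points are within $r$ of every point of $U$.*

*Proof.* Fix a rational $\gamma\in(0,1)$. Cover $M$ by $O_\gamma(n)$ balls of radius $\gamma r$ centered on $M$. Each misses $P_n$ with probability at most $e^{-c_\gamma N}$. Borel–Cantelli gives (1).

Tile the tangent plane at each sample point $x$ by cubes of diameter $\gamma r$. For each cube meeting $B(x,2r)$, count the points of $P_n\cap B(x,4r)$ that project into it. Conditionally on $x$, this count is binomial apart from $x$ itself, with mean $(1+o(1))np(x)$ times the volume of the cube. There are $O_\gamma(n)$ counts, each with mean at least $c_\gamma N$. By Chernoff's bound and Borel–Cantelli, almost surely all are asymptotic to their means.

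Consequently, for every subset $A$ of the tangent ball of radius $2r$,

$$
\#\{y\in P_n\cap B(x,4r):\pi_xy\in A\}\le(1+o(1))\,np(x)\operatorname{vol}(A^{+\gamma r}),\tag{7}
$$

where $A^{+t}$ is the $t$-neighborhood of $A$ in the tangent plane. Approximating balls by cubes from inside and outside, and letting $\gamma\to0$, proves (2).

For a clique $F\ni x$, the set $(\pi_xF)^{+\gamma r}$ has diameter at most $(1+2\gamma)r$. By the isodiametric inequality, its volume is at most $v_d((1+2\gamma)r/2)^d$. With (7), this gives the upper bound in (3).

By Jung's theorem, $F\subset B(z,r/\sqrt2)$ for some $z\in\operatorname{conv}F$. Some sample point $y$ lies within $Cr^2+\delta=o(r)$ of $z$. Since $1/\sqrt2+1/4<1$, a maximal clique $F$ contains $P_n\cap B(y,r/4)$. This gives the lower bound in (3).

For (4), take $x\in U$ and $A=\operatorname{conv}\pi_xU$. Suppose $y\in U$ projects at distance more than $2\gamma r$ from the boundary of $A$ in the tangent plane. Then $A$ contains the ball of radius $2\gamma r$ about $\pi_xy$. Since $\operatorname{diam}A\le(1+\gamma)r$, every point of $A$ is within $(1-\gamma)r$ of $\pi_xy$. Thus $|y-y'|\le r$ for all $y'\in U$ once $n$ is large.

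The remaining points are counted by (7). The $3\gamma r$-neighborhood of the boundary of a convex set of diameter at most $2r$ has volume $O(\gamma r^d)$, so there are $O(\gamma N)$ of them. ∎

Let $m(\sigma)$ be the size of the largest clique containing $\sigma$. Define

$$
\xi(\sigma)=\psi(m(\sigma)/N),\qquad u=\psi\circ p .
$$

Set $c_n=0$ in regime (a) and $c_n=K\log N$ in regime (b).

**Lemma C.2.** *For $\sigma,\tau\in\mathcal R(r)$ with at most $k+2$ vertices:*

1. *$\log h_\sigma=c_n+\beta(\xi(\sigma)+o(1))$.*
2. *$\xi(\sigma)\le u(x)+o(1)$ for $x\in\sigma$, and $\xi(\sigma)=u(x)+o(1)$ if also $\sigma\in\mathcal R(r/2)$.*
3. *If $\tau$ lies within $o(r)$ of $\operatorname{conv}\sigma$, then $\xi(\tau)\ge\xi(\sigma)-o(1)$.*

*Proof.* By Lemma C.1(3), $m(\sigma)/N$ stays in a compact subinterval of $(0,\infty)$. There $\psi$ is nondecreasing and uniformly continuous. Part (2) follows from Lemma C.1(2,3), because $P_n\cap B(x,r/2)$ is a clique.

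For (3), let $F\supseteq\sigma$ be a largest clique. Every point of $F$ is within $r$ of every point of $\operatorname{conv}\sigma$. Hence $U=F\cup\tau$ has diameter at most $(1+o(1))r$. The points retained by Lemma C.1(4), together with $\tau$, form a clique. Thus $m(\tau)\ge m(\sigma)-C\gamma N$, and $\gamma$ is arbitrary.

For (1) in regime (a), all leaves containing $\sigma$ are subsets of $P_n\cap B(x,r)$, where $x\in\sigma$. There are at most $2^{O(N)}$ of them, and the largest has $\min(m(\sigma),K)$ vertices. Equation (1) and Stirling's formula give

$$
\log h_\sigma=\min(m(\sigma),K)\log N+O(N).
$$

In regime (b), Lemma C.1(3) shows that every leaf has $K$ vertices. So $|L_\sigma|$ counts the ordered lists of $K-|\sigma|$ distinct further points that extend $\sigma$ to a clique. In particular,

$$
|L_\sigma|\ge(m(\sigma)-K)^{K-|\sigma|}.
$$

For the reverse bound, tile the ambient space by cubes of diameter $\gamma r/2$. To each clique $F\supseteq\sigma$ associate the set $U$ of sample points in the cubes that meet $F$. Only $O_\gamma(1)$ sets $U$ arise, and each has diameter at most $(1+\gamma)r$. The points retained by Lemma C.1(4), together with $\sigma$, form a clique. Thus $|U|\le m(\sigma)+C\gamma N$, and

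$$
|L_\sigma|\le C_\gamma\,(m(\sigma)+C\gamma N)^K .
$$

Since $\log n=o(K)$, $K=o(N)$ and $\gamma$ is arbitrary, we get $\log h_\sigma=K\log m(\sigma)+o(K)$. ∎

### C.2 Comparison with a fixed triangulation

Fix $\varepsilon>0$. Choose $\rho>0$ small enough that $(k+3)\rho\le\rho_0$, that $C\rho\le1/(8k+16)$ for the geometric constant $C$ above, and that

$$
|u(x)-u(y)|\le\varepsilon\quad\text{whenever}\quad|x-y|\le(k+3)\rho .\tag{8}
$$

Fix a triangulation $\mathcal Y$ of $M$ whose simplices have diameter at most $\rho/4$. Give it the level function $\xi(\tau)=\min_{v\in\tau}u(v)$, the minimum being over vertices.

**Proposition C.3.** *Almost surely, for large $n$, there are chain maps $f:C(\mathcal R(r))\to C(\mathcal Y)$ and $g:C(\mathcal Y)\to C(\mathcal R(r))$ in degrees at most $k+1$, and homotopies $J,J'$ satisfying*

$$
1-gf=\partial J+J\partial,\qquad 1-fg=\partial J'+J'\partial
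$$

*in degrees at most $k$. All four maps have entries bounded by $n^{O(1)}$. Whenever $\tau$ occurs in the image of $\sigma$ under one of them,*

$$
\xi(\tau)\ge\xi(\sigma)-\varepsilon-o(1).\tag{9}
$$

*Proof.* **Step 1: subdivision inside the sample.** For a set $\sigma$ of at most $k+2$ sample points, let $b_\sigma$ be a sample point nearest to its barycenter. Write $v*c$ for the cone with apex $v$ over a chain $c$. Put $Sv=v$ and $Tv=0$ on vertices, and recursively

$$
S\sigma=b_\sigma*S\partial\sigma,\qquad T\sigma=b_\sigma*(\sigma-T\partial\sigma).
$$

The cone identity $\partial(v*c)=c-v*\partial c$ in the augmented chain complex gives, by induction,

$$
\partial S=S\partial,\qquad\partial T+T\partial=1-S.
$$

Simplices of $S\sigma$ have the form $\{b_{\sigma_0},\dots,b_{\sigma_i}\}$, and simplices of $T\sigma$ have the form $\sigma_0\cup\{b_{\sigma_0},\dots,b_{\sigma_i}\}$, for flags $\sigma_0\subset\dots\subset\sigma_i=\sigma$.

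Suppose $\operatorname{diam}\sigma\le t$ with $t\in[r/2,\rho]$. For each face $\sigma'$, the point $b_{\sigma'}$ is at distance at most

$$
Ct^2+\delta\le\frac t{4k+8}\tag{10}
$$

from the barycenter of $\sigma'$. That barycenter is within $\frac{k+1}{k+2}t$ of every point of $\operatorname{conv}\sigma'$. With $\theta=1-\frac1{2k+4}$, it follows that $S$ maps chains of $\mathcal R(t)$ into $\mathcal R(\theta t)$, and $T$ maps them into $\mathcal R(t)$. All new vertices lie within $Ct^2+\delta$ of $\operatorname{conv}\sigma$.

Let $\nu$ be the least integer with $\theta^\nu\rho\le r/2$. Then $\nu=O(\log(1/r))=O(\log n)$, and $S^\nu$ maps chains of $\mathcal R(\rho)$ into $\mathcal R(r/2)$. Summing (10) over $t=\theta^i\rho$ shows that the vertices of $S^\nu\sigma$ lie within $\rho/2$ of $\operatorname{conv}\sigma$.

The $\ell^1$ operator norms of $S$ and $T$ are bounded in terms of $k$. Hence those of $S^i$ and $TS^i$ are $n^{O(1)}$ for $i\le\nu$.

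**Step 2: the maps $f,g,J$.** By the Lebesgue number lemma, for large $n$ each set $M\cap B(x,r)$ lies in the open star of some vertex $f(x)$ of $\mathcal Y$. For $\sigma\in\mathcal R(r)$, the stars of the vertices $f(x)$, $x\in\sigma$, all contain $\sigma$. So $f$ is simplicial, and $|f(x)-x|\le\rho/4$.

Let $g_0$ send each vertex of $\mathcal Y$ to a nearest sample point. It is a simplicial map into $\mathcal R(\rho)$. For $\sigma\in\mathcal R(r)$, the set $\sigma\cup g_0f(\sigma)$ has diameter at most $r+\rho/2+2\delta\le\rho$. Thus the prism $Q=Q_{g_0f}$ takes values in $\mathcal R(\rho)$. Define

$$
g=S^\nu g_0,\qquad J=\sum_{i<\nu}TS^i+S^\nu Q .
$$

Both take values in $\mathcal R(r)$ and have entries bounded by $n^{O(1)}$. Moreover,

$$
\partial J+J\partial=(1-S^\nu)+S^\nu(1-g_0f)=1-gf .
$$

**Step 3: the homotopy $J'$.** Choose a vertex $x_\tau$ of each $\tau\in\mathcal Y$. The distance bounds above show that $\tau-fg\tau$ is supported in $B(x_\tau,2\rho)$. We construct $J'\tau$ by induction on $i=\dim\tau\le k$, with support in $B(x_\tau,(i+\frac94)\rho)$.

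The chain $\tau-fg\tau-J'\partial\tau$ is a cycle supported in $B(x_\tau,(i+2)\rho)$. It has coefficient sum zero when $i=0$. The intersection of this ball with $M$ is contractible, so the cycle bounds in the subcomplex generated by the simplices meeting the ball. Let $J'\tau$ be a filling in that subcomplex of least unweighted norm.

Since $\mathcal Y$ is fixed, filling increases norms by at most a constant factor. So $J'$ has entries bounded by $n^{O(1)}$.

**Step 4: levels.** Under each of $f$, $g$, $S^\nu Q$ and $J'$, all output vertices lie within $(k+3)\rho$ of one vertex $x$ of the input. The outputs belong to $\mathcal Y$ or to $\mathcal R(r/2)$. By Lemma C.2(2) and (8), the input has level at most $u(x)+o(1)$, and the outputs have level at least $u(x)-\varepsilon-o(1)$.

It remains to treat $TS^i\sigma$ for $\sigma\in\mathcal R(r)$ and $i<\nu$. Its vertices lie within $(i+1)(Cr^2+\delta)$ of $\operatorname{conv}\sigma$. Fix $i_0$ with $\theta^{i_0}\le1/2$.

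- If $i<i_0$, this distance is $o(r)$, and Lemma C.2(3) applies.
- If $i\ge i_0$, the output lies in $\mathcal R(r/2)$, within $O(r\log(1/r))=o(1)$ of $\sigma$, and Lemma C.2(2) applies.

This proves (9). ∎

### C.3 Completion of the proofs

*Proof of Theorem 4.1.* Give $\mathcal Y$ the weights $\omega_\tau=e^{c_n+\beta\xi(\tau)}$. By (3), (9) and Lemma C.2(1), each map in Proposition C.3 has weighted entries bounded by $n^{O(1)}e^{(\varepsilon+o(1))\beta/2}$. The chain spaces involved have dimension $n^{O(1)}$, and $\log n=o(\beta)$. All four maps therefore have norm at most $e^{\varepsilon\beta}$ for large $n$.

Lemma A.1, applied in both directions, gives

$$
\left|\log\hat s_j(\mathcal X_n)-\log\hat s_j(\mathcal Y)\right|\le2\varepsilon\beta+\log3\qquad\text{for all }j.
$$

Let $u_{\mathcal Y}$ be the piecewise linear interpolation of $u$ on $\mathcal Y$. Its superlevel sets deformation retract onto the subcomplexes $\{\xi\ge t\}$, so the two filtrations have the same barcode. Lemma A.2 gives

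$$
2\log\hat s_j(\mathcal Y)=\beta\,\ell_{k,j}(u_{\mathcal Y})+O(1),
$$

uniformly in $j$. By (8), $\|u-u_{\mathcal Y}\|_\infty\le\varepsilon$. Combining these bounds with (2),

$$
\sup_j\left|\frac2\beta\log\hat s_j(\mathcal X_n)-\ell_{k,j}(u)\right|\le6\varepsilon+o(1).
$$

Now let $\varepsilon\to0$ and recall that $\hat s_j=\mu_{k,j}^{-1/2}$. Finally, $\operatorname{rank}\mathbf B_{k+1}\to\infty$ because the dimension of $\mathcal X_n$ tends to infinity. ∎

*Proof of Corollary 4.2.* Proposition C.3 gives $H_k(\mathcal X_n)\cong H_k(M)$, which accounts for the kernel of $\widetilde{\mathbf L}_k$. Theorem 4.1 in ranks $k$ and $k-1$ counts the positive eigenvalues. This proves (1).

A finite bar $(b,a)$ of $p$ has $a>0$, and gives $\min(p,\alpha)$ a bar of length $(\min(b,\alpha)-a)_+$. For $t>0$, the number of limiting rates that exceed $t$ is therefore

$$
\#\{(b,a):\ b-a>t,\ a<\alpha-t\}.
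$$

As $t$ and the rational $\alpha$ vary, these counts determine the multiset of pairs $(b-a,a)$. This proves (2). ∎

*Proof of Corollary 5.1.* If $H$ has degree $R$ and $|H|\le1$ on $[-1,1]$, Bernstein's inequality shows that $\vartheta\mapsto H(\sin\vartheta)$ is $R$-Lipschitz. Isolating the kernel therefore forces

$$
\tfrac12\le R\arcsin\sqrt{\mu_{k,1}}\le\tfrac\pi2R\sqrt{\mu_{k,1}},
$$

and Theorem 4.1 gives the lower bound.

With all weights equal to one, the maps of Proposition C.3 have norm $n^{O(1)}$. By Lemma A.1, every nonzero singular value of $\mathbf B_{k+1}$ is then at least $n^{-O(1)}$. The Schur test gives $\|\mathbf B_{k+1}\|^2\le(k+2)n$. Hence $H(\lambda)=(1-\lambda^2)^R$ isolates the kernel of $\mathbf D_{[k+1]}/\|\mathbf D_{[k+1]}\|$ for some $R=n^{O(1)}$. ∎
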